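\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\brak}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]

\begin{document}
\title{Exponentially Small Dependence in Random Neural Networks\\ of Polynomial Size}
\author{Claude}
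\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dunbar and Aaronson showed that wide random networks with zero-mean activations have nearly independent outputs on a fixed dataset. Their error is polynomially small in the width, and they suggested that an exponentially small error might need exponential width. We prove that polynomial size suffices for the output bit, even on many more inputs than there are neurons in a layer. A random tanh network of width $n$ and depth $O(nk\log^2(nk))$ is $k$-wise independent up to error $e^{-cn}$, for every $k\le e^{cn}$. A random threshold network with $N$ weights is approximately $(N/\mathrm{polylog}\,N)$-wise independent, which is optimal up to logarithms. Among Lipschitz activations with stable variance, exponentially small dependence occurs exactly for the odd ones. For the other zero-mean activations, it holds conditionally on the last layers.
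\end{abstract}

\section{Introduction}

Interpretability research hopes that a network with surprising behavior contains structure that accounts for it. The computational no-coincidence conjecture of \citet{neyman} makes a version of this hope precise for reversible circuits. It concerns a property that a random function would almost never have, and asks for short certificates that separate circuits with this property from most random circuits. Reversible circuits suit the question because random ones imitate random permutations very well. At polynomial size they are $k$-wise independent up to exponentially small error \citep{gay}, and a number of gates nearly linear in $k$ is enough \citep{gretta}.

\citet{dunbar} began to carry this picture over to neural networks. Using the perturbative expansion of \citet{roberts}, they showed that the outputs of a critically tuned network on a fixed dataset approach independence exactly when the activation $\sigma$ is nonlinear and has zero Gaussian mean. To reach error $e^{-\Omega(L)}$ at depth $L$, they take the width exponential in $L$. They single this out as the remaining gap between neural networks and reversible circuits.

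The other results we know leave the gap open. For a fixed depth and dataset, the distance from a network of width $n$ to its Gaussian limit is $O(1/n)$, and this rate is optimal in general \citep{favaro,celli}. For threshold networks, \citet{das} prove that the correlation of \emph{two} output bits decays exponentially with depth. \citet{agarwal} extend this pairwise decay to other activations in networks with normalized layers, and \citet{jonasson} use the two-input chain to prove noise sensitivity. For $k$ inputs, \citet{das} obtain the error $\widetilde O(k^2/\sqrt n)$, which is only polynomially small and stops near $k=n^{1/4}$.

Here we close the gap for the bit $f(x)$ given by the sign of an output neuron. Take any $k$ points of the Boolean cube of dimension at most $n$, no two equal or opposite. Their output bits are within $\eps$ of uniform in total variation in each of the following settings, where $C$ depends only on $\sigma$.
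\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
activation & width $n$ at least & depth $L$ at least\\
\hline
odd and stable & $C(k+\log(L/\eps))$ & $C(k+\log(n/\eps))$\\
$\tanh$, $\erf$, $\arctan$ & $C\log(kL/\eps)$ & $Cnk\log^2(nk)$\\
$\sgn$ & $C\log^2(kL/\eps)$ & $C\big(1+kn^{-2}\log^{3/2}k\big)\log(nk/\eps)$\\
\hline
\end{tabular}
\end{center}
On a fixed dataset, width and depth $O(\log(1/\eps))$ therefore suffice for every odd stable activation. In the last two rows $k$ may be far larger than the width. In the last row it may be as large as the number of weights, up to logarithms, and no larger value is possible.

These bounds follow from our main result, Theorem~\ref{thm:main}, which also covers zero-mean activations that are not odd and arbitrary finite read-outs of the last layer. It says that the outputs are nearly independent \emph{given the last few layers}. Theorem~\ref{thm:lower} shows that this qualification is needed. Real-valued outputs, pairs of sign bits, and sign bits of activations that are not odd all keep a polynomially large dependence. So exponential width is necessary for real-valued outputs, as Dunbar and Aaronson suspected. For the output bit it is not, and at exponential precision their criterion of zero mean is replaced by
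\[
\sigma(-z)=-\sigma(z).
\]
All our estimates hold at finite width and use no perturbative expansion.

\section{Problem Setup}\label{sec:setup}

We write $\brak{\cdot}$ for expectation over $z\sim\calN(0,1)$ and scale the activation so that $\brak{\sigma^2}=1$. On a unit vector $x\in\R^d$, the network computes
\[
h^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)})/\sqrt n,\qquad \ell=1,\dots,L.
\]
Each $W^{(\ell)}$ has $n$ rows, and all entries are independent standard Gaussians. After rescaling, this is the critical tuning of \citet{dunbar}. The dataset consists of unit vectors $x_1,\dots,x_k$ with $k\ge2$, and a Greek subscript indicates the input. It is \emph{$\delta$-separated} if $1-(x_\alpha\cdot x_\beta)^2\ge\delta^2>0$ for $\alpha\ne\beta$. Normalized points of $\{\pm1\}^d$, no two equal or opposite, are $d^{-1/2}$-separated.

Let $H_m$ be the orthonormal Hermite polynomials, and put
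\[
V(q)=\brak{\sigma(\sqrt q\,z)^2},\qquad a_m(q)=\brak{\sigma(\sqrt q\,z)H_m(z)},\qquad a_m=a_m(1).
\]
For standard Gaussians $g,g'$ with correlation $\rho$, the formulas of Mehler and Sheppard state that
\begin{equation}\label{eq:mehler}
\E[H_m(g)\mid g']=\rho^mH_m(g'),\qquad \E[\sgn g\,\sgn g']=\tfrac2\pi\arcsin\rho .
\end{equation}
We set $\sgn 0=1$.

We call $\sigma$ \emph{stable} if it is Lipschitz, is not affine, and has $|V'(1)|<1$. The last condition stops finite-width fluctuations of the variance from accumulating with depth. It is an additional hypothesis compared with \citet{dunbar}, and it excludes their shifted ReLU, for which $V'(1)=1$.

We call $\sigma$ a \emph{sigmoid} if it is smooth and stable, and for some $K\ge1$:
\begin{itemize}
\item $\sigma'(z)\ge e^{-K(1+z^2)}$ for all $z$;
\item for every odd $m$, the number $B_m=\sup|\sigma^{(m)}|$ lies in $[K^{-m},\infty)$, and $|\sigma^{(m)}|\ge B_m/2$ on some interval $I_m\subset[-K,K]$ of length $1/(Km)$.
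\end{itemize}
Appendix~\ref{app:examples} checks that $\tanh$, $\erf$ and $\arctan$ are sigmoids.

The letters $c,C$ denote positive constants that depend only on $\sigma$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We use the inequalities of Hoeffding, Chernoff and Bernstein, Gaussian concentration, and nets of the sphere in their standard forms \citep{vershynin}.

\section{Unavoidable Dependence}

All inputs pass through the same final layers, and this couples their outputs however deep the network is. The following theorem shows which kinds of independence are ruled out.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be stable, $n\ge C$ and $3\le L\le e^{cn}$. For orthogonal unit inputs $x,x'$ and $\phi:\R^n\to\R$, let $\Cov_\phi$ be the covariance of $\phi(z^{(L)}(x))$ and $\phi(z^{(L)}(x'))$.
\begin{enumerate}
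\item[(a)] If $\phi(z)=\cos z_1$ or $\phi(z)=\sgn z_1\sgn z_2$, then $\Cov_\phi\ge c/n$.
\item[(b)] Suppose $\sigma$ is not odd, and let $m$ be the least even integer with $a_m\neq0$. If $\phi(z)=\sgn z_1$, then $\Cov_\phi\ge c\,n^{-m-1}$.
\end{enumerate}
If $\brak\sigma=0$, the same bounds hold for every $\delta$-separated pair, provided that also $L\ge C\log(n/\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since these functions $\phi$ are bounded, the same lower bounds hold, up to a constant, for the total variation distance from any law with independent outputs. We show next that the final layers are the only source of dependence, up to an exponentially small error.

\section{Exponentially Small Dependence}

Fix a measurable read-out $\psi:\R^n\to\{1,\dots,M\}$, such as a rounding of several output neurons, and put $y_\alpha=\psi(z^{(L)}_\alpha)$. Let $F_t$ be the random map $h^{(L-t)}\mapsto z^{(L)}$ computed by the last $t$ layers. Given $F_t$, let $\mu_t$ be the law of
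\[
\psi\big(F_t(\sigma(g)/\sqrt n)\big),\qquad g\sim\calN(0,I_n).
\]
Thus $\mu_t^{\otimes k}$ is what we would observe if $x\mapsto z^{(L-t)}$ were replaced by a truly random function.

\begin{theorem}\label{thm:main}
Let $\brak\sigma=0$. There are constants $C_0,C_*$, depending only on $\sigma$, with the following property. Let $x_1,\dots,x_k$ be $\delta$-separated, let $\eps\in(0,1)$, and put $\lambda=\log(nkM/\eps)$ and $t=\lceil C_0\lambda\rceil$. Suppose that $n\ge C_*(\lambda+\log L)$ and that one of the following holds.
\begin{enumerate}
\item[(i)] $\sigma$ is stable, $n\ge C_*k$, and $L\ge C_*\big(k+\lambda+\log(1/\delta)\big)$.
\item[(ii)] $\sigma$ is a sigmoid and $L\ge C_*\big(nk\log^2(nk)+\log(1/\delta)\big)$.
\item[(iii)] $\sigma=\sgn$, $\delta n\ge C_*(\lambda+\log L)$, and $L\ge C_*\lambda\big(1+kn^{-2}\log^{3/2}k\big)$.
\end{enumerate}
Then
\[
\E\,\TV\big(\law(y_1,\dots,y_k\mid F_t),\ \mu_t^{\otimes k}\big)\le\eps .
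\]
\end{theorem}

For odd activations, symmetry removes the conditioning. Let $f(x)$ be the sign of the first coordinate of $z^{(L)}(x)$.

\begin{corollary}\label{cor:odd}
Suppose $\sigma$ is odd and the hypotheses of Theorem~\ref{thm:main} hold with $M=2$. Then $(f(x_1),\dots,f(x_k))$ is within $2\eps$ of the uniform law on $\{\pm1\}^k$ in total variation.
\end{corollary}
\begin{proof}
The map $g\mapsto F_t(\sigma(g)/\sqrt n)$ is odd, so the bias of $\mu_t$ is the probability that its first coordinate vanishes. By Lemma~\ref{lem:norm} below, this has expectation at most $Cte^{-cn}\le\eps/k$. Hence $\mu_t^{\otimes k}$ is within $\eps$ of uniform on average.
\end{proof}

Together with Theorem~\ref{thm:lower}(b), this proves the criterion from the introduction. A stable activation gives output bits with dependence $e^{-\Omega(n)}$ at polynomial depth if and only if it is odd. For threshold networks we also find the largest possible $k$, up to logarithms.

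\begin{corollary}
Let $\sigma=\sgn$ and $d\le n$. Put $N=n^2L$, and suppose that $\min(\delta n,L)\ge C\log N$. On any $k\le cN/\log^{5/2}N$ inputs that are $\delta$-separated, the values of $f$ are within $1/N$ of uniform. On any $k\ge CN\log N$ inputs, they are at distance at least $1-2^{-k/2}$ from uniform.
\end{corollary}
\begin{proof}
The first claim is Corollary~\ref{cor:odd} in case (iii), with $\eps=1/(2N)$. The second is the counting argument of \citet{baum}. A threshold neuron with $p$ weights labels $k$ given vectors in at most $(k+1)^p$ ways. Going through the neurons in order, we see that $f$ realizes at most $(k+1)^N\le2^{k/2}$ labelings.
\end{proof}

The proof of Theorem~\ref{thm:main} has two parts. We first show that the state of one input remains slightly uncertain when the states of the earlier inputs are known exactly. We then draw two copies of that state and run both through the remaining layers. The layers separate the copies and forget where they started, and this involves only two trajectories, however large $k$ is.

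\subsection{Pairs of Inputs}

In this subsection $\sigma$ is stable or equal to $\sgn$, and $n\ge C$. We write $h_+=\sigma(Wh)/\sqrt n$ for the image of $h$ under a fresh layer. Given small constants $a\le r\le 1/6$, a vector is \emph{typical} if $\big||h|^2-1\big|\le a$. A pair is \emph{good} if both vectors are typical and their cosine lies in $[-r,r]$. We choose $r$ first, in Lemma~\ref{lem:mix}, and then take $a$ sufficiently small.

\begin{lemma}\label{lem:norm}
For every sufficiently small $a$, if $h$ is typical then so is $h_+$, except with probability $2e^{-cn}$, where $c$ may depend on $a$.
\end{lemma}
\begin{proof}
For $\sgn$ we have $|h_+|=1$. Otherwise, there is $\gamma<1$ with $|V(q)-1|\le\gamma|q-1|$ near $q=1$. The number $|h_+|^2$ is an average of $n$ independent subexponential variables with mean $V(|h|^2)$, so Bernstein's inequality applies.
\end{proof}

From now on we also assume $\brak\sigma=0$. The next lemma is a finite-width form of the Hermite argument of \citet{daniely}, \citet{agarwal} and \citet{dunbar}. It applies to a subspace as well as to a single vector, and for stable $\sigma$ its error probability does not depend on the angle.

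\begin{lemma}\label{lem:repel}
Let $\sigma$ be stable, let $h$ be typical, and let $S$ be a set of at most $cn$ vectors. Let $u$ be the squared sine of the angle between $h$ and $\spn S$, and let $u_+$ be the same quantity after one layer. Except with probability $Ce^{-cn}$,
\begin{equation}\label{eq:repel}
u_+\ge\min\{(1+c)u,\ 1-r^2\}.
\end{equation}
For $\sigma=\sgn$ and $S$ a single nonzero vector, \eqref{eq:repel} holds except with probability $2e^{-cn\sqrt u}$.
\end{lemma}
\begin{proof}
Put $\rho=\sqrt{1-u}$ and $q=|h|^2$, and assume $u>0$.

\emph{Stable activations.} Let $b=1-a_1^2>0$ and $\gamma=br^2/20$. Let $\bar\sigma$ be the conditional expectation of $\sigma(Wh)$ given the restriction of $W$ to $\spn S$, and put $X=\sigma(Wh)-\bar\sigma$. Under this conditioning, $Wh$ has independent Gaussian coordinates of variance $qu$. Since $\sigma$ is Lipschitz, the coordinates of $X$ are conditionally independent, centered and $C\sqrt u$-subgaussian. Unconditionally they are i.i.d. By \eqref{eq:mehler},
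\[
\E X_1^2=\sum_{m\ge1}a_m(q)^2(1-\rho^{2m})\ge u\Big(\sum_{m\ge1}a_m(q)^2+\rho^2\sum_{m\ge2}a_m(q)^2\Big)\ge u(1+b\rho^2-\gamma).
\]
The last step holds for small $a$, because the two sums tend to $1$ and $b$ as $q\to1$. Bernstein's inequality gives $|X|^2/n\ge u(1+b\rho^2-2\gamma)$ except with probability $2e^{-cn}$.

Let $P$ project onto the span of $\bar\sigma$ and the vectors $\sigma(Ws)$, $s\in S$. The conditioning fixes $P$, so a $\frac12$-net gives
\[
\Prob(|PX|^2>\gamma un)\le 2\cdot5^{|S|+1}e^{-c'n}\le Ce^{-cn}.
\]
The squared distance from $\sigma(Wh)$ to that span is $|X|^2-|PX|^2$. Taking $a\le\gamma$ and using Lemma~\ref{lem:norm}, we obtain
\[
u_+\ge \frac{u(1+b\rho^2-3\gamma)}{1+a}\ge u\big(1+b\rho^2-br^2/4\big).
\]
If $\rho^2\ge r^2/2$, this is at least $(1+br^2/4)u$. Otherwise it is at least $(1-r^2/2)(1-r^2/4)\ge1-r^2$.

\emph{The sign activation.} By oddness, assume that the cosine is $\rho\ge0$. The images differ in $D\sim\mathrm{Bin}(n,p)$ coordinates, where $p=\arccos(\rho)/\pi\in[\sqrt u/\pi,1/2]$. For fixed $\gamma\in(0,1)$, we have $|D/n-p|\le\gamma p$ except with probability $2e^{-\gamma^2np/3}$. In that case
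\[
u_+=4\tfrac Dn\big(1-\tfrac Dn\big)\ge(1-\gamma)^2\Big(1-\big(\tfrac2\pi\arcsin\rho\big)^2\Big).
\]
The ratio of the last factor to $u$ is continuous in $\rho$, exceeds $1$ on $(0,1)$, and tends to infinity at $1$. It is therefore bounded away from $1$ for $\rho\ge r/2$. A small $\gamma$ now gives \eqref{eq:repel}, through the first term of the minimum when $\rho\ge r/2$ and the second otherwise.
\end{proof}

Iterating the two lemmas gives the following.

\begin{lemma}\label{lem:good}
Suppose two typical vectors make an angle with sine at least $\delta'$. Their images form a good pair after $\ell$ layers for all $C\log(2/\delta')\le\ell\le L$, except with probability $CLe^{-cn}$. For $\sigma=\sgn$, the exceptional probability has the additional term $C\log(2/\delta')e^{-c\delta'n}$.
\end{lemma}

Once a pair is good, the network forgets which good pair it was.

\begin{lemma}\label{lem:mix}
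For sufficiently small $r$, the laws of $(F_th,F_th')$ for any two good pairs $(h,h')$ differ by at most $C\sqrt n\,e^{-ct}+Cte^{-cn}$ in total variation.
\end{lemma}
\begin{proof}
The $2\times2$ Gram matrix of a pair evolves as the Markov chain
\[
G_+=\frac1n\sum_{i=1}^n\sigma(G^{1/2}\xi_i)\,\sigma(G^{1/2}\xi_i)^{\top},\qquad\xi_i\sim\calN(0,I_2).
\]
We claim that steps from good states $G,\tilde G$ can be coupled so that $\E|G_+-\tilde G_+|\le(1-c)|G-\tilde G|$.

For stable $\sigma$, the map $\Psi(G)=\E G_+$ is smooth near $I$, as one sees by differentiating the Gaussian density. If $G$ has diagonal $q,q'$ and cosine $\rho$, then $\Psi(G)$ has diagonal $V(q),V(q')$ and off-diagonal entry $\sum_ma_m(q)a_m(q')\rho^m$. Since $a_0=0$, the derivative of $\Psi$ at $I$ multiplies diagonal entries by $V'(1)$ and off-diagonal entries by $a_1^2$. So $\Psi$ is $\gamma$-Lipschitz on a ball around $I$, for some $\gamma<1$. Choose $r$ so that this ball contains all good states. Using the same $\xi_i$ in both chains, and separating mean from variance, gives
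\[
\E|G_+-\tilde G_+|^2\le(\gamma^2+C/n)\,|G-\tilde G|^2 .
\]
Here we used that $\sigma$ is Lipschitz and that the matrix square root is Lipschitz near $I$.

For $\sgn$, couple the two binomial counts monotonically. Then $\E|\rho_+-\tilde\rho_+|=\frac2\pi|\arcsin\rho-\arcsin\tilde\rho|\le\frac34|\rho-\tilde\rho|$. This proves the claim.

By Lemmas~\ref{lem:norm} and~\ref{lem:repel}, both chains stay good for $t-1$ steps except with probability $Cte^{-cn}$. Their expected final distance, restricted to this event, is at most $Ce^{-ct}$. The last layer draws $n$ independent samples from $\calN(0,G)$ or $\calN(0,\tilde G)$. By Pinsker's inequality, these laws differ by at most $C\sqrt n\,|G-\tilde G|$.
\end{proof}

\subsection{Concealed Inputs}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main}. We choose $C_*$ last. Put $\eta=e^{-2\lambda}$, and call a probability \emph{negligible} if it is $O(\eta)$. The width hypothesis makes $(nkL)^Ce^{-cn}$ negligible, and in case (iii) it does the same for $(nkL)^Ce^{-c\delta n}$. In particular, outside a negligible event, all $h^{(\ell)}_\alpha$ are typical and
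\begin{equation}\label{eq:allgood}
\text{all pairs }(h^{(\ell)}_\alpha,h^{(\ell)}_\beta),\ \alpha\neq\beta,\text{ are good for }\ell_0\le\ell\le L,\quad\text{where }\ell_0=\lceil C\log(2/\delta)\rceil.
\end{equation}

Let $\calE$ be a function of $W^{(1)},\dots,W^{(\ell)}$ that determines $h^{(\ell)}_\beta$ for all $\beta<\alpha$. By \emph{replicas} we mean two copies of $h^{(\ell)}_\alpha$ that are conditionally independent given $\calE$. Input $\alpha$ is \emph{concealed at layer $\ell$} if, for some such $\calE$, the replicas form a good pair outside a negligible event.

The next lemma reduces the theorem to concealment. Its second-moment step follows a principle from random dynamics, that mixing of the two-point motion gives mixing for a typical realization of the maps \citep{dkk,bbp}. We apply it to the conditional law of one input given the others.

\begin{lemma}\label{lem:reduce}
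If every input is concealed at layer $L-t$, then the conclusion of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $\calE_\alpha$ conceal input $\alpha$, and let $p_\alpha$ be the law of $y_\alpha$ given $(\calE_\alpha,F_t)$. This conditioning determines $y_1,\dots,y_{\alpha-1}$. Replacing the outputs one at a time and using convexity of total variation, we get
\[
\E\,\TV\big(\law(y_1,\dots,y_k\mid F_t),\mu_t^{\otimes k}\big)\le\sum_\alpha\E\,\TV(p_\alpha,\mu_t)\le\sum_\alpha\sqrt{M\,\E|p_\alpha-\mu_t|^2}.
\]
For fixed vectors, put $\kappa(h,h')=\Prob(\psi(F_th)=\psi(F_th'))$. Let $h,h'$ be the replicas, and let $v,v'$ be fresh independent copies of $\sigma(g)/\sqrt n$. Since $F_t$ is independent of all four vectors,
\[
\E|p_\alpha-\mu_t|^2=\E\kappa(h,h')-2\,\E\kappa(h,v)+\E\kappa(v,v').
\]
All three pairs are good outside a negligible event. For the last two, this holds because $v$ has independent, centered, $C/\sqrt n$-subgaussian coordinates. If $C_0$ is large, Lemma~\ref{lem:mix} shows that $\kappa$ is constant on good pairs up to $O(\eta)$. The three terms therefore cancel up to $O(\eta)$. The total is $O(k\sqrt{M\eta})=O(\eps/n)$, which is at most $\eps$.
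\end{proof}

A very small separation of the replicas is enough for concealment.

\begin{lemma}\label{lem:amplify}
Suppose that, for some $\calE$, the replicas at layer $\ell$ make an angle with sine at least $\delta'$ outside a negligible event. If $\sigma=\sgn$, suppose also that $\delta'\ge C_1\lambda/n$ for a suitable constant $C_1$. Then the input is concealed at every layer from $\ell+C\log(2/\delta')$ to $L$.
\end{lemma}
\begin{proof}
Each replica has the law of $h^{(\ell)}_\alpha$, so both are typical outside a negligible event. Append the intervening weight matrices to $\calE$. The new replicas are the images of the old ones under the same fresh layers, and Lemma~\ref{lem:good} applies.
\end{proof}

When there are few inputs, concealment follows from linear independence.

\begin{lemma}\label{lem:few}
In case (i), every input is concealed at all layers from $\ell_0+Ck$ to $L$.
\end{lemma}
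\begin{proof}
At any given layer, let $P_j$ project onto $\spn(h_1,\dots,h_j)$, and put $\hat h=h/|h|$. Outside a negligible event, \eqref{eq:repel} holds at every layer for all $j<\alpha$, with $h=h_\alpha$ and $S=\{h_1,\dots,h_j\}$. We claim that $|P_j\hat h_\alpha|\le r$ for all $\alpha>j$, from layer $\ell_0+Cj$ on. For $j=1$ this is \eqref{eq:allgood}. If it holds for $j$, then for $\alpha>j+1$,
\[
|P_{j+1}\hat h_\alpha|^2=|P_j\hat h_\alpha|^2+\frac{(\hat h_\alpha\cdot(I-P_j)\hat h_{j+1})^2}{|(I-P_j)\hat h_{j+1}|^2}\le r^2+\frac{(r+r^2)^2}{1-r^2}\le\frac12 .
\]
By \eqref{eq:repel}, a bounded number of further layers brings this down to $r^2$. This proves the claim.

Now take $\ell=\ell_0+Ck$, and let $\calE$ consist of $W^{(1)},\dots,W^{(\ell)}$ and $W^{(\ell+1)}P_{\alpha-1}$, where $P_0=0$. Given the first $\ell$ layers, the two copies of $z_\alpha^{(\ell+1)}$ consist of $n$ independent Gaussian pairs with variances $|h_\alpha|^2$ and correlation $|P_{\alpha-1}\hat h_\alpha|^2\le r$. This is the law obtained by applying one weight matrix to a good pair. By Lemmas~\ref{lem:norm} and~\ref{lem:repel}, the replicas at layer $\ell+1$ are good outside a negligible event. Lemma~\ref{lem:amplify} handles the later layers.
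\end{proof}

\subsection{Sigmoid Networks}

When $k>n$, knowing the other inputs' states before and after a layer can determine its weights completely. We therefore reveal those states only at the end of a long block of layers. We show that the weights of the block can move all $nk$ final coordinates independently, in the spirit of lower bounds on the Malliavin matrix \citep{hairer}. The first lemma says that each layer has a fair chance of supplying a new direction of motion.

\begin{lemma}\label{lem:direction}
Let $\sigma$ be a sigmoid, let $h_1,\dots,h_k\in\R^n$ be pairwise good, and let $U_1,\dots,U_k\in\R^n$ satisfy $\sum|U_\alpha|^2=1$. Let $W$ be a fresh weight matrix with rows $w_i$. With probability at least $c/\log k$,
\[
\Big|\sum_\alpha(U_\alpha\cdot W^{-1}e_2)\,\frac{\sigma(w_1\cdot h_\alpha)}{\sigma'(w_2\cdot h_\alpha)}\Big|\ \ge\ \zeta:=\exp(-C\log^2(nk)).
\]
\end{lemma}
\begin{proof}
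Let $\nu$ be a unit normal, with a random sign, to all rows other than $w_2$. It is uniform on the sphere and independent of $w_2$, and $W^{-1}e_2=\nu/(w_2\cdot\nu)$. The sum equals $\sum_\alpha c_\alpha\sigma(w_1\cdot h_\alpha)$, where
\[
c_\alpha=\frac{U_\alpha\cdot\nu}{(w_2\cdot\nu)\,\sigma'(w_2\cdot h_\alpha)} .
\]
Some $U_\alpha$ has norm at least $k^{-1/2}$, and for it $|U_\alpha\cdot\nu|\ge1/(10\sqrt{nk})$ with probability at least $0.9$. Also $|w_2\cdot\nu|\le2$ with probability at least $0.9$, and $\max_\alpha|\nu\cdot h_\alpha|\le1/10$ except with probability $2ke^{-cn}$. All three events thus hold with probability at least $1/2$. Condition on such a pair $(\nu,w_2)$. Since $\sigma'$ is bounded, after relabeling we have $|c_1|=\max|c_\alpha|\ge c/\sqrt{nk}$.

By rotation invariance, $w_1$ now has a uniform direction in $\nu^\perp$ and an independent $\chi_n$ length. Its density relative to a standard Gaussian vector $g$ in $\nu^\perp$ is therefore $|g|/\E|g|$. This is at least $1/2$ outside a set of Gaussian measure $Ce^{-cn}$. Since $\log k\le n$, it suffices to prove the bound with $g$ in place of $w_1$.

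Let $\tilde h_\alpha$ be the projection of $h_\alpha$ onto $\nu^\perp$. Write $g\cdot h_\alpha=b_\alpha Z+Y_\alpha$, where $Z=g\cdot\tilde h_1$ and $b_\alpha=\tilde h_\alpha\cdot\tilde h_1/|\tilde h_1|^2$. Then $b_1=1$, $Y_1=0$, $|b_\alpha|\le1/2$ for $\alpha\ne1$, and $Y$ is independent of $Z$. Condition on $Y$, and put $\varphi(z)=\sum_\alpha c_\alpha\sigma(b_\alpha z+Y_\alpha)$. Let $m$ be the least odd integer with $2^m\ge4k$. On $I_m$, the first term dominates the $m$th derivative:
\[
|\varphi^{(m)}|\ge|c_1|B_m\big(\tfrac12-k2^{-m}\big)\ge|c_1|K^{-m}/4 .
\]
We finish with the classical divided-difference bound for sublevel sets. Suppose that $|\varphi|\le\zeta$ on half of $I_m$. That set contains $m+1$ points with consecutive gaps at least $\Delta=1/(2Km^2)$. The divided difference of $\varphi$ at these points equals $\varphi^{(m)}(z)/m!$ for some $z\in I_m$, and its absolute value is at most
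\[
\sum_{j=0}^m\frac{\zeta}{j!\,(m-j)!\,\Delta^m}=\frac{\zeta\,2^m}{m!\,\Delta^m}.
\]
Hence $\zeta\ge|c_1|(4K^2m^2)^{-m}/4$, which is false when the constant in $\zeta$ is large. So $|\varphi|>\zeta$ on half of $I_m$. The variance of $Z$ lies in $[1/2,2]$, so $Z$ falls in that set with probability at least $c/m$.
\end{proof}

Condition on the first $\ell_0$ layers, and assume that all pairs are good there. Renumber the layers so that this one is layer $0$, and put $T=\lceil Cnk\log k\rceil$. Let $X_\ell\in\R^{n\times k}$ have columns $h_\alpha^{(\ell)}$. Let $\Phi$ be the smooth map from the weights $w=(W^{(1)},\dots,W^{(T+1)})$ to $X_{T+1}$.

\begin{lemma}\label{lem:rank}
Let $R=\exp(Cnk\log^2(nk))$ with $C$ large. Outside a negligible event, $|w|\le R/2$, the derivative $D\Phi(w)$ is onto with least singular value at least $2/R$, and $\|D\Phi\|,\|D^2\Phi\|\le R$ within distance $1$ of $w$.
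\end{lemma}
\begin{proof}
Outside a negligible event, all $\|W^{(\ell)}\|\le3\sqrt n$, which bounds $|w|$. The derivatives $\sigma'$ and $\sigma'''$ are bounded, and hence so is $\sigma''$. The chain rule then bounds the first two derivatives of $\Phi$ near $w$ by $(nk)^{CT}\le R$. It remains to bound the singular value.

The derivative of $X_{\ell-1}\mapsto X_\ell$ is the almost surely invertible map
\[
J_\ell v=\sigma'(W^{(\ell)}X_{\ell-1})\circ(W^{(\ell)}v)/\sqrt n,
\]
where $\circ$ is the entrywise product. Put $\Gamma_\ell=e_2e_1^\top X_\ell$. Replacing $W^{(\ell+1)}$ by $W^{(\ell+1)}(I+\theta_\ell e_2e_1^\top)$ has the same effect as adding $\theta_\ell\Gamma_\ell$ to $X_\ell$. Doing so for $\ell=1,\dots,T$ changes $\Phi$, to first order, by $J_{T+1}A_T\theta$, where
\[
A_0=0,\qquad A_\ell\theta=J_\ell A_{\ell-1}\theta+\theta_\ell\Gamma_\ell .
\]

We build subspaces $\calV_\ell$ of the range of $A_\ell$, starting from $\calV_0=0$. If $\calV_{\ell-1}\ne\R^{n\times k}$, choose a unit matrix $U\perp\calV_{\ell-1}$ as a function of the first $\ell-1$ layers. Call layer $\ell$ a \emph{success} if $|U\cdot J_\ell^{-1}\Gamma_\ell|\ge\zeta$. Set $\calV_\ell=J_\ell\calV_{\ell-1}+\R\Gamma_\ell$ after a success, and $\calV_\ell=J_\ell\calV_{\ell-1}$ in all other cases. Each success raises the dimension by one.

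The number $U\cdot J_\ell^{-1}\Gamma_\ell$ is exactly the sum in Lemma~\ref{lem:direction}. So, while all pairs are good and the subspace is proper, each layer succeeds with conditional probability at least $c/\log k$. By Chernoff's inequality, the probability that the pairs stay good and $\calV_T\ne\R^{n\times k}$ is at most $e^{-nk}$.

Next we bound the size of the perturbations. Let $N_\ell=\max(1,\|J_\ell^{-1}\|)$. Suppose every $v\in\calV_{\ell-1}$ equals $A_{\ell-1}\theta$ for some $\theta$ with $|\theta|\le R_{\ell-1}|v|$, where $R_0=1$. Without a success, we can take $R_\ell=N_\ell R_{\ell-1}$. After a success, write $v\in\calV_\ell$ as
\[
J_\ell^{-1}v=v_0+\theta_\ell J_\ell^{-1}\Gamma_\ell,\qquad v_0\in\calV_{\ell-1}.
\]
Pairing with $U$ gives $|\theta_\ell|\le N_\ell|v|/\zeta$. Since $|\Gamma_\ell|\le\sqrt{2k}$, we also have $|v_0|\le(N_\ell+\sqrt{2k}\,N_\ell^2/\zeta)|v|$. So we can take $R_\ell=4\sqrt k\,N_\ell^2R_{\ell-1}/\zeta$. Altogether,
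\[
R_T\le(4\sqrt k/\zeta)^{nk}\prod_{\ell\le T}N_\ell^2 .
\]

Finally, $\|J_\ell^{-1}\|\le\sqrt n\,\|(W^{(\ell)})^{-1}\|\,e^{K(1+Z_\ell^2)}$, where $Z_\ell$ is the largest absolute preactivation in layer $\ell$. While the states are typical, $e^{Z_\ell^2/8}$ has conditional expectation at most $Cnk$. Each column of $W^{-1}$ has length distributed as $1/|\calN(0,1)|$, so $\E\|W^{-1}\|^{1/2}\le Cn$. By Cauchy--Schwarz, $N_\ell^{c}$ has conditional expectation at most $(nk)^C$ for a small $c$. Apply Markov's inequality to the product, stopped when a state ceases to be typical. This gives $\prod_{\ell\le T+1}N_\ell\le(nk)^{CT}$ outside a negligible event.

The weight perturbation belonging to $\theta$ has norm at most $3\sqrt n\,|\theta|$. The least singular value of $D\Phi(w)$ is therefore at least $(3\sqrt n\,R_TN_{T+1})^{-1}\ge2/R$.
\end{proof}

\begin{lemma}\label{lem:sigmoid}
In case (ii), and in the original numbering, every input is concealed at all layers from $\ell_0+Cnk\log^2(nk)$ to $L$.
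\end{lemma}
\begin{proof}
Write $\Phi=(X,Y)$, where $X$ is column $\alpha$ and $Y$ consists of the other columns. The dimension $p=(T+1)n^2$ of $w$ is at most $R$, and $1/R$ is negligible. Tile $\R^p$ by cubes of side $R^{-6}$, which have diameter at most $R^{-5}$. Call a cube $Q$ with center $w_0$ \emph{regular} if $|w_0|\le R$, the map $D\Phi(w_0)$ is onto with least singular value at least $1/R$, and $\|D\Phi\|,\|D^2\Phi\|\le R$ on $Q$. By Lemma~\ref{lem:rank}, $w$ lies in a regular cube outside a negligible event. Condition on that cube.

Let $\Pi$ project onto $\ker D\Phi(w_0)$, and put $\Theta(w)=(X,Y,\Pi w)$. Then $\|D\Theta(w_0)^{-1}\|\le R$, and so
\[
\|D\Theta(w_0)^{-1}D\Theta(w)-I\|\le R^{-3}\qquad\text{on }Q.
\]
Hence $\Theta$ is injective on $Q$, and its Jacobian determinant is constant up to a factor $(1\pm R^{-3})^p$. The Gaussian density is constant on $Q$ up to a factor $e^{O(R^{-4})}$. The density of $\Theta(w)$ therefore varies by a factor of at most $2$ on $\Theta(Q)$.

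Let $\calE$ consist of the first $\ell_0$ layers and $(Q,Y,\Pi w)$. In the exceptional cases let it contain all of $w$. Given $\calE$, the vector $X$ has density at most $2/\mathrm{vol}(S)$ on the slice
\[
S=\{x\in\R^n:(x,Y,\Pi w)\in\Theta(Q)\},
\]
whose diameter is at most $1$. Except with probability $O(pR^{-2})=O(1/R)$, the cube contains the ball of radius $R^{-8}$ around $w$. By the contraction principle, $\Theta(Q)$ then contains the ball of radius $R^{-9}/2$ around $\Theta(w)$. So $S$ contains a ball of radius $R^{-10}$ outside a negligible event.

Let $\omega_n$ be the volume of the unit ball in $\R^n$. For any such slice and any fixed line, the conditional probability that $X$ lies within $R^{-30}$ of the line is at most
\[
\frac{2\,\omega_{n-1}R^{-30(n-1)}}{\omega_nR^{-10n}}\le2\sqrt n\,R^{30-20n}\le\frac1R .
\]
Apply this to the second replica and the line spanned by the first. Outside a negligible event both replicas are typical, so the sine of their angle is at least $R^{-31}$. Lemma~\ref{lem:amplify} conceals the input after $O(\log R)$ further layers.
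\end{proof}

\subsection{Threshold Networks}

For $\sigma=\sgn$, the other inputs confine each row of weights to a cone but do not determine it. We show that each neuron leaves a new input undecided with probability about $n/k$, up to logarithms. The replicas then split after about $k/n^2$ layers.

We first need the states to have the restricted isometry property of \citet{candes}. At a given layer, let $G_A$ be the Gram matrix of $(h_\alpha)_{\alpha\in A}$, and put $\Delta_s=\max_{|A|\le s}\|G_A-I\|$.

\begin{lemma}\label{lem:rip}
In case (iii), there are an integer $s\ge\max(2,cn/\log k)$ and a layer $\ell_1=O(\log n)$ such that $\Delta_s\le1/2$ at all layers from $\ell_1$ to $L$, except with probability $Ck^2Le^{-c\delta n}$.
\end{lemma}
\begin{proof}
Let $s\le c'n/\log k$ for a small $c'$, and suppose $\Delta_s\le1/2$. We claim that after one layer, except with probability $2e^{-cn}$,
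\begin{equation}\label{eq:rip}
\Delta_s^+\le\tfrac23\Delta_s+\tfrac1{60}.
\end{equation}
Fix $A$. By \eqref{eq:mehler}, $\E G_A^+-I$ is obtained by applying $\frac2\pi\arcsin$ to the entries of $G_A-I$. This function has nonnegative Taylor coefficients, and the operator norm is submultiplicative for entrywise products. So $\|\E G_A^+-I\|\le\frac2\pi\arcsin\Delta_s\le\frac23\Delta_s$.

The preactivations of one neuron on $A$ can be written as $g+\xi/\sqrt2$, with independent $g\sim\calN(0,G_A-I/2)$ and $\xi\sim\calN(0,I)$. For a unit vector $v$, consider $\sum_\alpha v_\alpha\sgn(g_\alpha+\xi_\alpha/\sqrt2)$. Given $g$, Hoeffding's inequality applies to this sum. Its conditional mean $\sum v_\alpha\erf(g_\alpha)$ is an odd, $2$-Lipschitz function of $g$. The sum is therefore subgaussian with an absolute constant. Bernstein's inequality, with a union bound over at most $k^s$ sets $A$ and a $\frac14$-net of size at most $9^s$, proves \eqref{eq:rip}.

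Next, $\Delta_{2s}\le3\Delta_s$ for $s\ge2$. To see this, let $|A|=s'\in(s,2s]$, and restrict a unit vector $v\in\R^A$ to a random subset of size $s$. Since $G_A-I$ has zero diagonal, averaging gives
\[
\frac{s(s-1)}{s'(s'-1)}\,|v^\top(G_A-I)v|\le\frac s{s'}\,\Delta_s .
\]
By Lemma~\ref{lem:good}, $\Delta_2\le r$ at layer $\ell_0=O(\log n)$, outside an event of the stated probability. Six applications of \eqref{eq:rip} take $\Delta_s$ from $1/2$ to below $1/6$, and then we may double $s$. We reach $s\ge c'n/(2\log k)$ after $O(\log n)$ layers. From then on, \eqref{eq:rip} preserves the bound.
\end{proof}

\begin{lemma}\label{lem:neuron}
Let $h_1,\dots,h_k$ be unit vectors with $\Delta_s\le1/2$, where $s\ge2$. Let $w$ be a standard Gaussian vector, and let $w'$ be a conditionally independent copy given $(\sgn w\cdot h_\beta)_{\beta<\alpha}$. Then
\[
\Prob(\sgn w\cdot h_\alpha\ne\sgn w'\cdot h_\alpha)\ge\tau_0:=c\min\Big\{1,\frac s{k\sqrt{\log k}}\Big\}.
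\]
\end{lemma}
\begin{proof}
Take $b=C\sqrt{\log k}$ with $C$ large, and $\tau=\min\{1/2,\,s/(4kb)\}$. Write $w=\sqrt{1-\tau^2}\,g+\tau\xi$ with independent standard Gaussian vectors $g,\xi$. Put
\[
Y_\beta=\sqrt{1-\tau^2}\,g\cdot h_\beta,\qquad A=\{\beta<\alpha:|Y_\beta|\le b\tau\}.
\]
Obtain $\tilde\xi$ from $\xi$ by resampling its component orthogonal to $\spn(h_\beta:\beta\in A)$. Then $\tilde w=\sqrt{1-\tau^2}\,g+\tau\tilde\xi$ is also standard Gaussian.

Given $Y_\alpha$, every other $Y_\beta$ has variance at least $9/16$, and hence density at most $1$. So $\E[\,|A|\mid Y_\alpha]\le2kb\tau\le s/2$. It follows that $|Y_\alpha|\le\tau$ and $|A|<s$ hold together with probability at least $c\tau$. Condition on such a $g$.

Since $\Delta_s\le1/2$, the squared distance from $h_\alpha$ to $\spn(h_\beta:\beta\in A)$ is at least $1/2$. So $\xi\cdot h_\alpha$ and $\tilde\xi\cdot h_\alpha$ have correlation in $[0,1/2]$. With probability at least an absolute constant $c_0$, the first exceeds $1$ and the second is below $-1$. In that case $w$ and $\tilde w$ label $h_\alpha$ differently. They always agree on $h_\beta$ for $\beta\in A$. They agree on all the remaining $\beta<\alpha$ except with probability $4ke^{-b^2/2}\le c_0/2$.

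Thus, with probability at least $c\tau$, the vectors $w$ and $\tilde w$ agree on all $\beta<\alpha$ and disagree on $\alpha$. Any rule that predicts the last sign from the earlier ones then errs on $w$ or on $\tilde w$. So every such rule has error probability at least $c\tau/2$. If $\pi_+$ is the conditional probability that the last sign is positive, the probability in the lemma is
\[
\E[2\pi_+(1-\pi_+)]\ge\E\min(\pi_+,1-\pi_+)\ge c\tau/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
In case (iii), every input is concealed at all layers from $C\lambda(1+kn^{-2}\log^{3/2}k)$ to $L$.
\end{lemma}
\begin{proof}
Let $\calE$ list $h_\beta^{(\ell)}$ for all $\beta<\alpha$ and $\ell\le T$, where $T$ is chosen below. Each value of $\calE$ constrains the rows of the weight matrices separately. Two conditionally independent networks can therefore be generated layer by layer. Given the past, we draw $n$ independent pairs of rows $(w,w')$ as in Lemma~\ref{lem:neuron}.

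Let $h,h'$ be the two states of input $\alpha$ at layer $\ell\ge\ell_1$. Let $D_\ell$ be the smaller of the numbers of coordinates where they agree and disagree. Given the past, the next number of disagreements is $\mathrm{Bin}(n,p)$, where
\[
1-2p=\E[\chi(h)\chi(h')],\qquad\chi(v)=\E\big[\sgn w\cdot v\ \big|\ (\sgn w\cdot h_\beta)_{\beta<\alpha}\big].
\]
With $p_*=\min(p,1-p)$, the binomial generating function gives
\[
\E[e^{-D_{\ell+1}}\mid\text{past}]\le e^{-np_*/2}+e^{-n/4}.
\]

If $D_\ell=0$ and $\Delta_s\le1/2$ in the first network, then $p_*\ge\tau_0$ by Lemma~\ref{lem:neuron}. If $D_\ell\ge1$, let $\theta\le\pi/2$ be the angle between the lines through $h$ and $h'$. By Jensen's inequality and \eqref{eq:mehler},
\[
\pm\E[\chi(h)\chi(h')]\le\tfrac14\E(\chi(h)\pm\chi(h'))^2\le\Prob(\sgn w\cdot h=\pm\sgn w\cdot h')\le1-\theta/\pi .
\]
Since $\theta\ge\sin\theta\ge\sqrt{2D_\ell/n}$, we get $np_*/2\ge n\theta/(4\pi)\ge\sqrt{nD_\ell}/10$. This is at least $D_\ell+1$ when $1\le D_\ell\le n/400$, and at least $n/200$ for larger $D_\ell$. With $\omega=\min(1,n\tau_0/2)$, the cases combine to give
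\[
\E e^{-D_{\ell+1}}\le e^{-\omega}\,\E e^{-D_\ell}+2e^{-n/200}+\Prob(\Delta_s>1/2\text{ at layer }\ell).
\]

Take $j=C_1\lambda$, with $C_1$ from Lemma~\ref{lem:amplify}, and $T=\ell_1+\lceil(j+2\lambda)/\omega\rceil$. By Lemma~\ref{lem:rip},
\[
\Prob(D_T<j)\le e^j\,\E e^{-D_T}\le\eta+Ce^jk^2L^2e^{-c\delta n},
\]
which is negligible when $C_*$ is large. When $D_T\ge j$, the sine of the angle between the replicas is at least $j/n$. Lemma~\ref{lem:amplify} conceals the input after $O(\log n)$ further layers. Finally, $s\ge cn/\log k$ gives $1/\omega\le C(1+kn^{-2}\log^{3/2}k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $C_0$ as in Lemma~\ref{lem:reduce}. In each case, the depth hypothesis gives $t\le L/2$ once $C_*$ is large. In case (ii) this uses $\lambda\le n$. Increasing $C_*$ further, Lemmas~\ref{lem:few}, \ref{lem:sigmoid} and~\ref{lem:threshold} show, in cases (i), (ii) and (iii) respectively, that every input is concealed at all layers from $L/2$ to $L$. This includes layer $L-t$, so Lemma~\ref{lem:reduce} completes the proof.
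\end{proof}

\section{Conclusion}

The output bit of a random tanh or threshold network is $k$-wise independent to exponential precision, at a depth nearly linear in $k$. This is the property of random reversible circuits that \citet{dunbar} found missing for neural networks.

Theorem~\ref{thm:lower} shows that two neurons of the same layer cannot have this property jointly, but independent networks placed side by side do. For example, take $m$ independent tanh networks on the half of the cube $\{\pm1\}^{2m}$ with first coordinate $1$. Apply Corollary~\ref{cor:odd} to every pair of inputs with $\eps=4^{-m}$, which needs width and depth $O(m)$. By Chebyshev's inequality, the probability that no input makes all $m$ outputs negative is at most $2^{1-m}+(1+8\eps)^m-1=O(2^{-m})$. So for this architecture, the coincidence in the conjecture is exponentially rare. Whether it always has a short certificate remains open.

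For datasets larger than the width, our argument covers only sigmoids and the sign function, and we do not know the optimal depth for tanh. We expect the restriction on the activation to be unnecessary.

\begin{conjecture}
For every stable zero-mean activation, the conclusion of Theorem~\ref{thm:main} holds whenever $n\ge C(\lambda+\log L)$ and $L\ge(nk)^C+C\log(1/\delta)$.
\end{conjecture}

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2020)]{agarwal} N.~Agarwal, P.~Awasthi and S.~Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523, 2020.
\bibitem[Baum and Haussler(1989)]{baum} E.~Baum and D.~Haussler. What size net gives valid generalization? \emph{Neural Computation} 1, 1989.
\bibitem[Bedrossian et~al.(2019)]{bbp} J.~Bedrossian, A.~Blumenthal and S.~Punshon-Smith. Almost-sure exponential mixing of passive scalars by the stochastic Navier--Stokes equations. arXiv:1905.03869, 2019.
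\bibitem[Cand\`es and Tao(2005)]{candes} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory} 51, 2005.
\bibitem[Celli and Peccati(2025)]{celli} L.~Celli and G.~Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.
\bibitem[Daniely et~al.(2016)]{daniely} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem[Das et~al.(2019)]{das} A.~Das, S.~Gollapudi, R.~Kumar and R.~Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.
\bibitem[Dolgopyat et~al.(2004)]{dkk} D.~Dolgopyat, V.~Kaloshin and L.~Koralov. Sample path properties of the stochastic flows. \emph{Annals of Probability} 32, 2004.
\bibitem[Dunbar and Aaronson(2025)]{dunbar} J.~Dunbar and S.~Aaronson. Wide neural networks as a baseline for the computational no-coincidence conjecture. arXiv:2510.06527, 2025.
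\bibitem[Favaro et~al.(2025)]{favaro} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probability Theory and Related Fields} 191, 2025.
\bibitem[Gay et~al.(2025)]{gay} W.~Gay, W.~He, N.~Kocurek and R.~O'Donnell. Pseudorandomness properties of random reversible circuits. arXiv:2502.07159, 2025.
\bibitem[Gretta et~al.(2025)]{gretta} L.~Gretta, W.~He and A.~Pelecanos. More efficient approximate $k$-wise independent permutations from random reversible circuits via log-Sobolev inequalities. \emph{SODA}, 2025.
\bibitem[Hairer and Mattingly(2011)]{hairer} M.~Hairer and J.~Mattingly. A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. \emph{Electronic Journal of Probability} 16, 2011.
\bibitem[Jonasson et~al.(2023)]{jonasson} J.~Jonasson, J.~Steif and O.~Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
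\bibitem[Neyman(2025)]{neyman} E.~Neyman. A computational no-coincidence principle. Alignment Research Center blog, 2025.
\bibitem[Roberts et~al.(2022)]{roberts} D.~Roberts, S.~Yaida and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The joint law of the outputs depends on the inputs only through their Gram matrix. We may therefore enlarge $d$ and extend $x,x'$ to $k$ orthonormal inputs, for any $k$. The variables $\phi_\alpha=\phi(z^{(L)}_\alpha)$ are then exchangeable. Let $S$ be a function of the last two weight matrices with $\Var S\le1$. By Cauchy--Schwarz,
\[
\Cov(\phi_1,S)^2\le\Var\Big(\frac1k\sum_\alpha\phi_\alpha\Big)\xrightarrow[k\to\infty]{}\Cov_\phi .
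\]
It suffices to find a suitable $S$ in each case. Let $v,v'$ be the first two rows of $W^{(L)}$. By Lemma~\ref{lem:norm}, which does not use zero mean, all states of $x$ are typical except with probability $e^{-cn}$.

\emph{Part (a).} Condition on $h^{(L-1)}$, and let $q$ be its squared norm. For $\phi=\cos z_1$, take $S=(|v|^2-n)/\sqrt{2n}$. The conditional expectation of $\phi S$ is $-qe^{-q/2}/\sqrt{2n}$. For $\phi=\sgn z_1\sgn z_2$, take $S=v\cdot v'/\sqrt n$. The conditional expectation of $\phi S$ is $2/(\pi\sqrt n)$ if $q>0$, and $0$ otherwise. In both cases $\E S=0$, so $|\Cov(\phi_1,S)|\ge c/\sqrt n$.

\emph{Part (b).} Let $w$ be the first row of $W^{(L-1)}$, and take
\[
S=v_1\,\E_\theta H_m(w\cdot\theta),
\]
with $\theta$ uniform on the unit sphere of $\R^n$. Then $\E S=0$ and $\E S^2\le1$. Condition on a typical $h^{(L-2)}$ with squared norm $q$, and write $z^{(L-1)}=\sqrt q\,g$ with $g\sim\calN(0,I_n)$. Integrating over $v$ and applying \eqref{eq:mehler} to $w\cdot\theta$ gives
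\[
\E[\phi S\mid h^{(L-2)}]=\sqrt{\tfrac2\pi}\ \E[\theta_1^m]\ \E\bigg[\frac{\sigma(\sqrt q\,g_1)H_m(g_1)}{|\sigma(\sqrt q\,g)|}\bigg],
\]
where $0/0=0$. Since $m$ is even, Jensen's inequality gives $\E\theta_1^m\ge n^{-m/2}$.

The ratio is bounded by $|H_m(g_1)|$. Also, $|\sigma(\sqrt q\,g)|^2/n$ is within any fixed tolerance of $V(q)$ except with exponentially small probability. So $\sqrt n$ times the last expectation tends to $a_m(q)/\sqrt{V(q)}$, uniformly for $q$ near $1$. For small $a$ and large $n$, it is within $|a_m|/2$ of $a_m$. Atypical states contribute at most $e^{-cn}$ to $\E[\phi S]$, by Cauchy--Schwarz. Hence $|\Cov(\phi_1,S)|\ge cn^{-(m+1)/2}$.

\emph{Separated pairs.} Suppose $\brak\sigma=0$, and take $t=\lceil C\log n\rceil$. By Lemma~\ref{lem:good}, the pair is good at layer $L-t$ except with probability $e^{-cn}$. By Lemma~\ref{lem:mix}, its output law is within $n^{-C'}$ of that of an orthonormal pair in a network of depth $t$. The exponent $C'$ can be made as large as needed by increasing $C$. The bounds therefore carry over with smaller constants.
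\end{proof}

\section{Examples of Sigmoids}\label{app:examples}

Let $\sigma$ be a normalized positive multiple of $\tanh$, $\erf$ or $\arctan$. It is odd, increasing, and strictly concave on $(0,\infty)$, so $0<z\sigma'(z)<\sigma(z)$ there. Hence $V'(1)=\brak{z\sigma\sigma'}\in(0,1)$, and $\sigma$ is stable. The lower bound on $\sigma'$ is immediate.

In the three cases, $\sigma'(z)=\int\cos(\xi z)\,\varrho(\xi)\,d\xi$, with $\varrho$ a positive multiple of $\xi/\sinh(\pi\xi/2)$, $e^{-\xi^2/4}$ and $e^{-|\xi|}$ respectively. So for odd $m$,
\[
B_m=|\sigma^{(m)}(0)|=\int\xi^{m-1}\varrho(\xi)\,d\xi .
\]
Up to constant factors, these moments are $m!\,(2/\pi)^m$, $2^m\,\Gamma(m/2)$ and $(m-1)!$. Thus $B_m\ge c^m$ and $B_{m+2}\le Cm^2B_m$. Since $\sigma^{(m+1)}(0)=0$, Taylor's formula gives
\[
|\sigma^{(m)}(z)|\ge B_m-B_{m+2}z^2/2\ge B_m/2\qquad\text{for }|z|\le c/m .
\]
This verifies the definition of a sigmoid for a sufficiently large $K$.

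\end{document}
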